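# ZO-FC: Minimax-Variance Fisher Estimation via Concentrated Queries for Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest variance with which a Fisher information matrix (FIM) can be estimated from forward evaluations in zeroth-order (ZO) optimization. With $d$ parameters, mini-batch size $n$, and $q$ perturbations, the bilinear estimator ZO-F2 has variance $\mathcal O(d^2/q+d^3/q^2)$. We obtain $\mathcal O(d^2/q+d^3/(nq^2))$ under the same assumption and with no more function evaluations, by concentrating the evaluations on a random part of the mini-batch. When $nq\le d$, the variance falls by a factor of at least $n$ on every instance. We prove matching lower bounds for all unbiased estimators, including adaptive and nonlinear ones. These bounds fix the dependence on $d$, $n$, $q$, and the output dimension, and for relative variance they fix the asymptotic leading constant. After averaging over sufficiently many steps, the estimator is rate-optimal among biased estimators as well.

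## 1 Introduction

Zeroth-order (ZO) optimization trains a model from its outputs at perturbed parameters. It is used when backpropagation is unavailable, as in optical hardware, or takes too much memory. On ill-conditioned problems, the perturbations can be preconditioned with the Hessian or the Fisher information matrix (FIM) [1–5]. This matrix must also be estimated from forward evaluations, and the variance of the estimate governs how quickly a preconditioner can be learned.

To our knowledge, the best variance bound for a fixed per-step budget is that of ZO-F2, due to Sawada, Hikima, and Niwa [1]. Their method evaluates all $n$ examples of a mini-batch along $q$ perturbations and combines the perturbations in pairs. Its variance is $\mathcal O(d^2/q+d^3/q^2)$, and the second term dominates when $q\ll d$. Their analysis leaves open whether the same budget permits a smaller variance. Table 1 gives the answer.

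**Table 1:** Variance for a target of bounded spectral norm with $\mathcal O(nq)$ function evaluations. The last column is for $n\le d\le nr$ and $q\le d/6$, where $r$ is the output dimension. Corollary 3.1 covers other values of $n$ and $r$.

| Methods | Quadratic [3, 4] | Bilinear [2, 6] | ZO-F2 [1] | Proposed | Any unbiased estimator |
|---|---|---|---|---|---|
| Target | Hessian | Hessian | FIM | FIM | FIM |
| Variance | $\mathcal O\big(\frac{d^4}{q}\big)$ | $\mathcal O\big(\frac{d^3}{q}\big)$ | $\mathcal O\big(\frac{d^2}{q}+\frac{d^3}{q^2}\big)$ | $\mathcal O\big(\frac{d^2}{q}+\frac{d^3}{nq^2}\big)$ | $\Omega\big(\frac{d^2}{q}+\frac{d^3}{nq^2}\big)$ |

We call the new estimator ZO-FC (Fisher, concentrated) and make three contributions.

**Lower variance at equal cost (Subsection 3.1):** We divide the leading term of [1, Theorem 3.2] by $n$, with no assumption on individual examples. The result includes $q=1$, which ZO-F2 excludes. An adaptive variant gains a further factor of order $n/d$ when $n>d$.

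**Minimax optimality (Subsection 3.2):** We prove that these rates cannot be improved, whatever queries and reconstruction rule an unbiased estimator uses. We also obtain the tight trade-off between variance and the number of perturbations per example. It shows that concentration is necessary for the improvement.

**Guarantees over many steps (Subsection 3.3):** We bound the error of the averaged estimate in the Frobenius and spectral norms. We match the Frobenius bound by a lower bound that does not assume unbiasedness.

## 2 FIM estimation in ZO optimization

### 2.1 Estimation target and queries

Consider a model $f(x,\theta)\in\mathbb R^r$ with $\theta\in\mathbb R^d$, a mini-batch $x_1,\dots,x_n$, and an invertible perturbation preconditioner $W$. Let $J_i$ be the Jacobian of $f(x_i,\cdot)$ at $\theta$, and let $F_{y_i}$ be the FIM with respect to the output $y_i=f(x_i,\theta)$. The mini-batch FIM is $F=\frac1n\sum_iJ_i^{\mathsf T}F_{y_i}J_i$. The estimation target of [1] is

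$$G=W^{\mathsf T}FW=\sum_{i=1}^nG_i,\qquad G_i=A_i^{\mathsf T}A_i,\qquad A_i=n^{-1/2}F_{y_i}^{1/2}J_iW\in\mathbb R^{r\times d}. \tag{1}$$

We call $(A_1,\dots,A_n)$ an *instance*. A *query* $(i,u)$ returns $A_iu$, and is implemented by a finite difference of $f(x_i,\cdot)$ along $Wu$. As in the variance analysis of [1], we treat these products as exact.

One step of ZO-F2 makes $N:=nq$ queries, and this is our budget too. Throughout, $d\ge2$, $1\le q\le d$, and $N\ge2$. We write $\rho:=\min(nr,d)$ for the largest possible rank of $G$. The letter $c$ denotes positive absolute constants.

### 2.2 Existing methods

ZO-F2 draws $u_1,\dots,u_q\sim\mathcal N(0,I_d)$ and averages $(u_a^{\mathsf T}Gu_b)u_au_b^{\mathsf T}$ over $a\ne b$. By [1, Lemma D.1], its variance for $q\ge2$ is exactly

$$\mathbb E\|\hat G^{\rm F2}-G\|_F^2=\frac2q\operatorname{tr}(G)^2+\kappa_{\rm F2}\|G\|_F^2,\qquad \kappa_{\rm F2}:=\frac{2(d+2)}q+\frac{d^2+3d+4}{q(q-1)}. \tag{2}$$

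The earlier method [5] computes the whole FIM with $nd$ queries. Running it with probability $q/d$ and rescaling would give variance $(d/q-1)\|G\|_F^2$, but each run exceeds the per-step budget by a factor of $d/q$.

For Hessians, Feng and Wang [6] use orthogonal directions to obtain relative variance at most $d^2/k^2-1$ from $4k^2$ loss evaluations, up to finite-difference terms. Qiu et al. [7] reduce variance through baselines and the reuse of past queries. For gradients, the division of a budget between examples and perturbations is studied in [8, 9].

The closest statistical work is by Azizyan, Krishnamurthy, and Singh [10]. They show that observing each of $n$ vectors through a random $k$-dimensional projection gives an effective sample size of $nk^2/d^2$ for covariance estimation. This quadratic dependence on $k$ also underlies our design. Their bounds concern entrywise and spectral errors, with nonadaptive projections of a common dimension. In our problem, the estimator may choose the directions and the number of queries to each example adaptively.

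## 3 Proposed method

ZO-FC queries $m$ examples along $k$ directions, where $1\le m\le n$, $2\le k\le d$, and $mk\le N$. For a symmetric matrix $B$, let $B_{\rm d}$ be its diagonal part and $B_{\rm o}=B-B_{\rm d}$. For a $k$-subset $\mathcal J\subseteq\{1,\dots,d\}$ with coordinate projection $P$, define

$$\mathcal T_{\mathcal J}(B):=\beta\,PB_{\rm o}P+\frac dk\,PB_{\rm d}P,\qquad \beta:=\frac{d(d-1)}{k(k-1)}. \tag{3}$$

This is Horvitz–Thompson weighting [11], in the form used for covariance estimation with missing entries [12].

**Algorithm 1** ZO-FC: FIM estimation via concentrated queries

**Input:** $m$ and $k$. The default is $k=\min(N,d)$ and $m=\lfloor N/k\rfloor$.

1. Draw an $m$-subset $\mathcal S$ of the examples and a $k$-subset $\mathcal J$ of the coordinates, uniformly and independently.
2. Query $A_ie_a$ for all $i\in\mathcal S$ and $a\in\mathcal J$, where $e_a$ is the $a$-th standard basis vector.
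3. For $B=\sum_{i\in\mathcal S}G_i$, compute $B_{ab}=\sum_{i\in\mathcal S}(A_ie_a)^{\mathsf T}(A_ie_b)$ for $a,b\in\mathcal J$.
4. Return $\hat G=\frac nm\mathcal T_{\mathcal J}(B)$.

### 3.1 Low-variance estimation with concentrated queries

We use the assumption of [1, Theorems 3.1 and 3.2].

**Assumption 3.1 (bounded spectral norm).** The target satisfies $\|G\|_2\le C$. In particular, $\|G\|_F^2\le C^2\rho$.

**Theorem 3.1 (estimation variance).** *On every instance, Algorithm 1 is unbiased and*

$$\mathbb E\|\hat G-G\|_F^2\le(\kappa-1)\|G\|_F^2,\qquad \kappa:=\frac nm\cdot\frac{d(d-1)}{k(k-1)}. \tag{4}$$

*The default choice gives $\kappa\le2\max\{d/q,\;d^2/(nq^2)\}$. Under Assumption 3.1, its variance is therefore at most*

$$2C^2\rho\left(\frac dq+\frac{d^2}{nq^2}\right)=\mathcal O\left(\frac{d^2}q+\frac{d^3}{nq^2}\right). \tag{5}$$

Appendix B.1 contains the proof. Sampling $m$ of the $n$ examples multiplies the second moment by at most $n/m$, because positive semidefinite matrices cannot cancel. Spending the saved queries on more directions divides it by about $(n/m)^2$, until $k$ reaches $d$.

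**Remark 3.1 (improvement on every instance).** Let $q\ge2$ and use the default choice. If $nq\le d$, then $\kappa=d(d-1)/(q(nq-1))<\kappa_{\rm F2}/n$. Otherwise $\kappa\le2d/q$, while $\kappa_{\rm F2}\ge d^2/q^2$. By (2), the actual variance of ZO-F2 is thus at least $\min\{n,d/(2q)\}$ times that of ZO-FC on every instance.

When $n>d$, it pays to favor examples with large $\|G_i\|_F$. We combine the norm-proportional sampling of randomized matrix multiplication [13, 14] with a randomized norm estimate that costs four queries per example.

Let $q\ge5$ and $n\ge2$. Draw independent standard Gaussian matrices $U_i,V_i\in\mathbb R^{d\times2}$ and set

$$\omega_i=\|(A_iU_i)^{\mathsf T}(A_iV_i)\|_F,\qquad p_i=\omega_i\Big/\sum_j\omega_j .$$

If every $\omega_i$ vanishes, return zero. Otherwise let $N'=N-4n$, $k=\min(N',d)$, and $m=\lfloor N'/k\rfloor$. Independently draw $i_1,\dots,i_m$ from $p$ and uniform $k$-subsets $\mathcal J_1,\dots,\mathcal J_m$. Return

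$$\hat G^{\rm ad}=\frac1m\sum_{l=1}^m\frac{\mathcal T_{\mathcal J_l}(G_{i_l})}{p_{i_l}}. \tag{6}$$

**Theorem 3.2 (adaptive estimator variance).** *The estimator (6) makes at most $N$ queries, is unbiased, and satisfies*

$$\mathbb E\|\hat G^{\rm ad}-G\|_F^2\le\frac{100\pi\,d^2}{N\min(N,d)}\,\Phi^2,\qquad \Phi:=\sum_{i=1}^n\|G_i\|_F. \tag{7}$$

*Under Assumption 3.1, $\Phi^2\le C^2\rho\min(n,d)$.*

This is proved in Appendix B.2.

### 3.2 Minimax optimality

We now allow any randomized estimator that selects each query from the earlier answers and returns any measurable function of what it has seen. For $1\le K\le d$, it has *budget $(N,K)$* if, on every instance, it makes at most $N$ queries in expectation and never more than $K$ queries to one example.

Linearly dependent queries to an example are redundant. Hence every estimator limited to $N$ queries can be run with budget $(N,\min(N,d))$. ZO-F2 has budget $(N,q)$. Define

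$$K_+:=(\sqrt K+\sqrt2)^2,\qquad \underline\kappa:=\frac{d(d+1)}{qK_+}. \tag{8}$$

**Theorem 3.3 (variance lower bound).** *Let $\hat G$ have budget $(N,K)$.*

*(a) If $\hat G$ is unbiased on every instance, then*

$$\sup_{\text{instances with }G\neq0}\frac{\mathbb E\|\hat G-G\|_F^2}{\|G\|_F^2}\ \ge\ \frac{d+1}{d+1+n}\,(\underline\kappa-1). \tag{9}$$

*(b) Let $q\le d/6$. If $\hat G$ is unbiased on the instances satisfying Assumption 3.1, then on one of these instances*

$$\mathbb E\|\hat G-G\|_F^2\ \ge\ c\,C^2\rho\min(n,d)\,\frac{d^2}{NK}. \tag{10}$$

*In (b), the estimator may depend on $C$.*

Appendix C gives the proof. Its main step is a martingale bound on how much adaptive queries reveal about a Gaussian Gram matrix. Taking $K=\min(N,d)$ in (10) matches Theorem 3.1 for $n\le d$ and Theorem 3.2 for $n>d$. This gives the following characterization.

**Corollary 3.1 (minimax variance).** *Let $q\le d/6$, and suppose that $n\le d$ or $q\ge5$. Among unbiased estimators making at most $N=nq$ queries,*

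$$\inf_{\hat G}\ \sup_{\|G\|_2\le C}\mathbb E\|\hat G-G\|_F^2=\Theta\left(C^2\min(nr,d)\,\min\Big(1,\frac dn\Big)\Big(\frac dq+\frac{d^2}{nq^2}\Big)\right), \tag{11}$$

*with absolute implied constants.*

**Remark 3.2 (necessity of concentration).** Let $n\le d$, $q\le d/6$, and $\max(2,q)\le K\le\min(N,d)$. Algorithm 1 with $k=K$ and $m=\lfloor N/K\rfloor$ has $\kappa\le4d^2/(qK)$. By (10), the minimax variance at budget $(N,K)$ is $\Theta(C^2\rho d^2/(qK))$. ZO-F2 operates at the endpoint $K=q$, where no choice of perturbations or reconstruction rule can remove the factor $d^2/q^2$.

**Remark 3.3 (sharp constant).** If also $K$ divides $N$, then $\kappa=d(d-1)/(q(K-1))$. The ratio of $\kappa-1$ to the right side of (9) tends to one as $K\to\infty$, $n/d\to0$, and $q/d\to0$.

### 3.3 Averaging over steps and whitening

A preconditioner is built from many estimates, and a method might accept some bias to reduce their combined error. To examine this, fix $\theta$ and $W$. Draw $T$ mini-batches whose $Tn$ examples are independent and identically distributed. The target is now $\bar G=\mathbb EG=W^{\mathsf T}\bar FW$, where $\bar F$ is the population FIM. Let $\hat G_T$ average the outputs of independent runs of Algorithm 1 on the $T$ mini-batches.

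**Theorem 3.4 (averaged estimator error).** *If $\mathbb E\|G\|_2^2\le C^2$, then*

$$\mathbb E\|\hat G_T-\bar G\|_F^2\le C^2\rho\kappa/T. \tag{12}$$

*If Assumption 3.1 holds almost surely, then for $0<\epsilon\le1$,*

$$\Pr\big(\|\hat G_T-\bar G\|_2\ge\epsilon C\big)\le2d\exp\big(-T\epsilon^2/(22\kappa)\big). \tag{13}$$

**Theorem 3.5 (lower bound without unbiasedness).** *Let $n\le d$. Consider any estimator $\hat G$ that queries the $Tn$ examples, in any order, with budget $(TN,K)$. There is a distribution of examples with $\mathbb E\|G\|_2^2\le C^2$ for which*

$$\mathbb E\|\hat G-\bar G\|_F^2\ \ge\ c\,C^2\min\left\{\frac{\rho^2}d,\ \frac{\rho d^2}{TqK}\right\}. \tag{14}$$

Both theorems are proved in Appendix D. With the choice of Remark 3.2, (12) and (14) agree up to constants once $T\ge d^3/(\rho qK)$. If $nr\ge d$, the zero estimator attains (14) for smaller $T$, so the minimax error is determined for every $T$.

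**Remark 3.4 (whitening residual).** Let $\gamma>0$ be the damping coefficient. Suppose that $\gamma W^{\mathsf T}W+\bar G\succeq\tau I_d$ and $\|\hat G_T-\bar G\|_2\le\epsilon C\le\tau/2$. The whitening update of [1], without clipping, factors $\gamma W^{\mathsf T}W+\hat G_T=LL^{\mathsf T}$ and sets $W_+=WL^{-\mathsf T}$. Since $LL^{\mathsf T}\succeq\frac\tau2I_d$,

$$\|W_+^{\mathsf T}(\gamma I_d+\bar F)W_+-I_d\|_2=\|L^{-1}(\bar G-\hat G_T)L^{-\mathsf T}\|_2\le2\epsilon C/\tau .$$

By (13), the default choice reaches this accuracy with probability $1-\delta$ after $\mathcal O\big((d/q+d^2/(nq^2))\,\epsilon^{-2}\log(d/\delta)\big)$ steps.

### 3.4 Practical considerations

**Function evaluations:** Algorithm 1 uses $m(2k+1)$ evaluations with central differences and $m(k+1)$ with forward differences. These are at most the counts $n(2q+1)$ and $n(q+1)$ of ZO-F2. It uses $k$ distinct perturbations in place of $q$. If changing the parameters is expensive, Remark 3.2 gives the optimal rate for a smaller $k$.

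**Gradient reuse:** The same evaluations provide a gradient estimate. Let $g_{\mathcal S}$ be the average loss gradient over $\mathcal S$. The evaluations determine $PW^{\mathsf T}g_{\mathcal S}$, and hence $\hat g=\frac dkWPW^{\mathsf T}g_{\mathcal S}$. Suppose the examples are independent and identically distributed, and the size-$n$ mini-batch gradient has mean $g$ and variance $\sigma^2$. From $\mathbb EP=\frac kdI_d$ we get $\mathbb E\hat g=WW^{\mathsf T}g$ and

$$\mathbb E\|\hat g\|^2\le\|W\|_2^4\,\frac dk\Big(\|g\|^2+\frac nm\sigma^2\Big)\le\|W\|_2^4\,\frac dq\big(\|g\|^2+2\sigma^2\big).$$

The last step uses $k\ge q$ and $mk\ge N/2$, which hold for the default choice. At $W=I_d$, the Gaussian gradient estimate of ZO-F2 has second moment $(1+\frac{d+1}q)(\|g\|^2+\sigma^2)$, so ours is at most twice as large.

**Other black-box access:** Every instance arises at $\theta_0$ from the model $f(x_i,\theta)=\sqrt n\,A_iW^{-1}(\theta-\theta_0)$ with a unit-variance Gaussian likelihood. Evaluating this model at any parameter is one query. The lower bounds therefore also cover methods that do not use finite differences, with $N$ counting function evaluations.

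## 4 Numerical comparison

Table 2 evaluates our formulas at the problem sizes of [1], all of which have $n=100$. The entries concern the full matrix and involve no training runs. The variance falls by a factor above 70 at the smallest size and above 100 at the other three. At those three sizes, the guarantee is within about 10% of the best possible one for any unbiased estimator.

**Table 2:** Relative variance $\mathbb E\|\hat G-G\|_F^2/\|G\|_F^2$ with at most $nq$ queries.

| Size | $d$ | $q$ | ZO-F2, at least (2) | ZO-FC, at most (4) | Minimax, at least (9) |
|---|---|---|---|---|---|
| Linear | 800 | 10 | 7,298 | 99 | 63 |
| RNN | 3,168 | 20 | 26,753 | 250 | 227 |
| CNN | 15,903 | 40 | 162,944 | 1,580 | 1,501 |
| ResNet | 270,410 | 200 | 1,839,949 | 18,281 | 17,912 |

## 5 Conclusion

Concentrating a fixed number of forward evaluations on fewer examples divides the leading variance term of bilinear FIM estimation by the mini-batch size. Together with importance sampling for large mini-batches, this attains the minimax variance (11) over all adaptive unbiased estimators. For $n\le d$, allowing bias does not improve the long-run rate.

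## References

[1] H. Sawada, Y. Hikima, and K. Niwa. ZO-F2: Low-variance Fisher preconditioner via bilinear estimation for zeroth-order optimization. In *NeurIPS*, 2026.

[2] J. C. Spall. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Transactions on Automatic Control*, 45(10):1839–1853, 2000.

[3] J. Zhu. Hessian estimation via Stein's identity in black-box problems. In *Mathematical and Scientific Machine Learning*, 2022.

[4] Y. Zhao, S. Dang, H. Ye, G. Dai, Y. Qian, and I. Tsang. Second-order fine-tuning without pain for LLMs: A Hessian informed zeroth-order optimizer. In *ICLR*, 2025.

[5] H. Sawada, K. Aoyama, and Y. Hikima. Natural perturbations for black-box training of neural networks by zeroth-order optimization. In *ICML*, 2025.

[6] Y. Feng and T. Wang. Stochastic zeroth order gradient and Hessian estimators: Variance reduction and refined bias bounds. arXiv:2205.14737, 2022.

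[7] J. Qiu, Z. Hong, R. Xu, and Y. Shu. Revisiting zeroth-order Hessian approximation: A single-step policy optimization lens. In *ICML*, 2026.

[8] F. Chaubard, M. J. Kochenderfer, and C. Ré. Scaling zero-order pretraining through model sharding. arXiv:2609.37899, 2026.

[9] Critical batch size and the single-sample rule for zeroth-order SGD under interpolation. arXiv:2612.24408, 2026.

[10] M. Azizyan, A. Krishnamurthy, and A. Singh. Extreme compressive sampling for covariance estimation. *IEEE Transactions on Information Theory*, 64(12):7613–7635, 2018.

[11] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260):663–685, 1952.

[12] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 20(3):1029–1058, 2014.

[13] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing*, 36(1):132–157, 2006.

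[14] Y. Wu. A note on random sampling for matrix multiplication. arXiv:1811.11237, 2018.

[15] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[16] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[18] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang. Querying a matrix through matrix-vector products. In *ICALP*, 2019.

[19] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[20] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[21] A. Nayak and X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.

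[22] R. Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428, 2026.

## A Standard results

We write $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

**Proposition A.1 (Gaussian norm [15]).** *A standard Gaussian $Z\in\mathbb R^{\nu\times d}$ satisfies $\mathbb E\|Z\|_2\le\sqrt\nu+\sqrt d$, and $\Pr(\|Z\|_2>\sqrt\nu+\sqrt d+t)\le e^{-t^2/2}$ for $t\ge0$.*

**Proposition A.2 (hypercontractivity [16]).** *If $X$ is a polynomial of degree at most two in jointly Gaussian variables, then $(\mathbb EX^4)^{1/2}\le9\,\mathbb EX^2$.*

**Proposition A.3 (matrix Bernstein [17]).** *Let $X_t$ be independent, centered, symmetric $d\times d$ matrices with $\|X_t\|_2\le R$ and $\|\sum_t\mathbb EX_t^2\|_2\le v$. Then for $x>0$,*

$$\Pr\Big(\Big\|\sum_tX_t\Big\|_2\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2(v+Rx/3)}\Big).$$

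## B Variance upper bounds

### B.1 Proof of Theorem 3.1 (estimation variance)

*Proof.* Each example lies in $\mathcal S$ with probability $m/n$, so $\mathbb EB=\frac mnG$. Lemma B.1 below gives $\mathbb E\hat G=G$. Positive semidefinite matrices have nonnegative inner products, so

$$\mathbb E\|B\|_F^2=\sum_{i,j}\Pr(i,j\in\mathcal S)\langle G_i,G_j\rangle\le\frac mn\sum_{i,j}\langle G_i,G_j\rangle=\frac mn\|G\|_F^2 .$$

Applying Lemma B.1 again,

$$\mathbb E\|\hat G\|_F^2\le\frac{n^2}{m^2}\,\beta\,\frac mn\|G\|_F^2=\kappa\|G\|_F^2. \tag{15}$$

Subtracting $\|G\|_F^2$ gives (4).

Now take the default choice. If $N\le d$, then $m=1$, $k=N$, and $\kappa\le2nd^2/N^2=2d^2/(nq^2)$. If $N>d$, then $\beta=1$ and $N/(2d)\le m\le n$, so $\kappa\le2d/q$. Finally, $\|G\|_F^2\le C^2\rho$ gives (5). □

**Lemma B.1.** *For fixed symmetric $B$ and a uniform $k$-subset $\mathcal J$, we have $\mathbb E\mathcal T_{\mathcal J}(B)=B$ and $\mathbb E\|\mathcal T_{\mathcal J}(B)\|_F^2\le\beta\|B\|_F^2$.*

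*Proof.* An off-diagonal entry is retained with probability $1/\beta$, and a diagonal entry with probability $k/d$. Each retained entry is divided by this probability. Thus the mean is $B$, and the second moment is $\beta\|B_{\rm o}\|_F^2+\frac dk\|B_{\rm d}\|_F^2$. The claim follows from $d/k\le\beta$. □

### B.2 Proof of Theorem 3.2 (adaptive estimator variance)

*Proof.* There are at most $4n+mk\le N$ queries. Put $b_i=\|G_i\|_F$, and note that $\omega_i=\|U_i^{\mathsf T}G_iV_i\|_F$. Examples with $b_i=0$ are never selected and can be discarded. For the others, $\omega_i>0$ almost surely.

We have $\mathbb E\omega_i^2=4b_i^2$, so $\mathbb E\omega_i\le2b_i$. Applying Lemma B.2 first to $U_i$ and then to $V_i$ gives $\mathbb E\omega_i^{-1}\le\pi/(2b_i)$. By independence across examples,

$$\mathbb Ep_i^{-1}=1+\mathbb E\omega_i^{-1}\sum_{j\ne i}\mathbb E\omega_j\le1+\frac{\pi(\Phi-b_i)}{b_i}\le\frac{\pi\Phi}{b_i}.$$

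Given $p$, the $m$ terms in (6) are independent. By Lemma B.1, each has mean $G$ and second moment at most $\beta\sum_ib_i^2/p_i$. Hence $\hat G^{\rm ad}$ is unbiased, with variance at most $\pi\beta\Phi^2/m$. Since $N'\ge N/5$, we have $mk\ge N/10$ and $k\ge\min(N,d)/5$. Combining these with $\beta\le2d^2/k^2$ proves (7).

For the last claim, $\Phi^2\le n\sum_ib_i^2\le n\|G\|_F^2\le C^2n\rho$. Also $\Phi\le\operatorname{tr}G\le C\rho$, so $\Phi^2\le C^2\rho d$. □

**Lemma B.2.** *If $B\ne0$ has $d$ columns and $V\in\mathbb R^{d\times2}$ is standard Gaussian, then $\mathbb E\|BV\|_F^{-1}\le\sqrt{\pi/2}\,\|B\|_F^{-1}$.*

*Proof.* By the singular value decomposition, $\|BV\|_F^2/\|B\|_F^2$ is a convex combination of $\chi_2^2$ variables. The function $x^{-1/2}$ is convex, and $\mathbb E(\chi_2^2)^{-1/2}=\int_0^\infty e^{-t^2/2}dt=\sqrt{\pi/2}$. □

## C Proof of Theorem 3.3 (variance lower bound)

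We combine the covariance inequality behind Cramér–Rao bounds with Lemma C.1, which follows the proof.

*Proof.* Fix $1\le s\le r$ and put $\nu=ns$. Let $Z_1,\dots,Z_n\in\mathbb R^{s\times d}$ be independent standard Gaussian matrices, stacked into $Z\in\mathbb R^{\nu\times d}$. Run the estimator on $A_i=\sqrt\alpha\,Z_i$, padded with zero rows, where $\alpha>0$ is chosen below. Let $\mathcal F$ be the $\sigma$-field generated by its random seed and the answers. Define

$$H=Z^{\mathsf T}Z-\nu I_d,\qquad M=\mathbb E[H\mid\mathcal F],\qquad Y=\hat G/\alpha-\nu I_d .$$

Then $Y$ is $\mathcal F$-measurable and $Y-H=(\hat G-G)/\alpha$. The entries of $H$ are centered, with variance $2\nu$ on the diagonal and $\nu$ elsewhere. Together with Lemma C.1, this gives

$$v:=\mathbb E\|H\|_F^2=\nu d(d+1),\qquad \mathbb E\|M\|_F^2\le w:=sNK_+,\qquad v/w=\underline\kappa. \tag{16}$$

**Part (a).** Take $s=1$ and $\alpha=1$. We may assume that the supremum in (9) is finite, so that $R:=\mathbb E\|Y-H\|_F^2<\infty$. Unbiasedness means $\mathbb E[Y\mid Z]=H$. Therefore $\mathbb E\|Y\|_F^2=v+R$, and

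$$v=\mathbb E\langle Y,H\rangle=\mathbb E\langle Y,M\rangle\le\sqrt{(v+R)\,w}.$$

Thus $R\ge v(\underline\kappa-1)$. The supremum in (9) is at least $R/\mathbb E\|G\|_F^2$, and $\mathbb E\|G\|_F^2=v+n^2d=nd(d+1+n)$. This proves (9).

**Part (b).** Take

$$s=\min(r,\lceil d/n\rceil),\qquad \alpha=\frac{C}{32(\nu+d)},\qquad E=\{\|Z\|_2^2\le32(\nu+d)\}.$$

Assumption 3.1 holds on $E$. We use unbiasedness and the variance of $\hat G$ only on this event.

*Step 1: the complement of $E$ is negligible.* Proposition A.1 with $t=3(\sqrt\nu+\sqrt d)$ gives $\Pr(E^c)\le e^{-9d/2}$. Proposition A.2 and Minkowski's inequality give $(\mathbb E\|H\|_F^4)^{1/2}\le9v$. Put $\eta=9e^{-9d/4}$. By Cauchy–Schwarz, every $[0,1]$-valued random variable $\zeta$ with $\mathbb E\zeta=\Pr(E^c)$ satisfies

$$\mathbb E\big[\zeta\|H\|_F^2\big]\le\eta v. \tag{17}$$

Since $5\le K_+\le3(d+1)$ and $1\le q\le d/6$, we have $2\le\underline\kappa\le d^2$ and $d\ge6$. For such $d$, $\eta d^2\le1/100$. Hence $\eta v\le w/100$. Taking $\zeta=1_{E^c}$ in (17) also gives

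$$v_E:=\mathbb E\big[1_E\|H\|_F^2\big]\ge0.99\,v.$$

*Step 2: the covariance inequality on $E$.* Let $R_E=\mathbb E[1_E\|Y-H\|_F^2]$, which we may assume finite. Unbiasedness on $E$ gives

$$\mathbb E\big[1_E\langle Y,H\rangle\big]=v_E,\qquad \mathbb E\big[1_E\|Y\|_F^2\big]=v_E+R_E .$$

Split $H=M+(H-M)$. By Cauchy–Schwarz, the contribution of $M$ to the first expectation is at most $\sqrt{(v_E+R_E)w}$.

For the other contribution, let $\xi=\Pr(E\mid\mathcal F)$ and

$$\Delta=\mathbb E[1_E(H-M)\mid\mathcal F]=\mathbb E[(1_E-\xi)H\mid\mathcal F].$$

Conditional Cauchy–Schwarz gives $\|\Delta\|_F^2\le\xi(1-\xi)\,\mathbb E[\|H\|_F^2\mid\mathcal F]$. Consequently,

$$\mathbb E\big[1_E\langle Y,H-M\rangle\big]=\mathbb E\langle Y,\Delta\rangle\le\sqrt{\mathbb E[\xi\|Y\|_F^2]\;\mathbb E[(1-\xi)\|H\|_F^2]}\le\sqrt{(v_E+R_E)\,\eta v}.$$

The last step uses $\mathbb E[\xi\|Y\|_F^2]=\mathbb E[1_E\|Y\|_F^2]$ and (17) with $\zeta=1-\xi$. Adding the two contributions yields $v_E\le1.1\sqrt{(v_E+R_E)w}$. Since $\underline\kappa\ge2$,

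$$R_E\ge v_E\Big(\frac{v_E}{1.21\,w}-1\Big)\ge0.99\,v\,(0.8\,\underline\kappa-1)\ge\frac{v\underline\kappa}4 .$$

*Step 3: rescaling.* The supremum of the variance under Assumption 3.1 is at least $\alpha^2R_E$. Using $K_+\le6K$,

$$\alpha^2R_E\ge c\,C^2\,\frac{n\nu d^2}{(\nu+d)^2}\cdot\frac{d^2}{NK}.$$

If $n\le d$, then $\rho\le\nu\le2d$, and the first fraction is at least $n\rho/9$. If $n>d$, then $\nu=n$ and $\rho=d$, and it is at least $\rho d/4$. Both cases give (10). □

The next lemma uses the known fact that adaptive products leave the unqueried part of a Gaussian matrix Gaussian [18, 19]. The additional difficulty is that an estimator can return to examples whose earlier answers were large. The martingales $X_{i,t}$ below control this effect.

**Lemma C.1.** *Let $Z_1,\dots,Z_n\in\mathbb R^{s\times d}$ be independent standard Gaussian matrices, and let $H=\sum_i(Z_i^{\mathsf T}Z_i-sI_d)$. Let $\mathcal F$ be generated by the seed and answers of an algorithm that queries these matrices with budget $(N,K)$. Then*

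$$\mathbb E\big\|\mathbb E[H\mid\mathcal F]\big\|_F^2\le sNK_+ .$$

*Proof.* Discard every query that lies in the span of earlier queries to the same example, since its answer is already known. At most $t_*=nd$ queries remain. Pad them with null queries to length $t_*$.

Let $\mathcal F_t$ be generated by the seed and the first $t$ answers. Let $P_{i,t}$ be the orthogonal projection onto the span of the directions submitted to example $i$ up to time $t$. Put

$$k_{i,t}=\operatorname{rank}P_{i,t},\qquad \delta_{i,t}=k_{i,t}-k_{i,t-1},\qquad k_i=k_{i,t_*}.$$

Then $\delta_{i,t}\in\{0,1\}$ is $\mathcal F_{t-1}$-measurable, $k_i\le K$, and $\sum_i\mathbb Ek_i\le N$.

Given $\mathcal F_t$, the matrices $Z_i(I_d-P_{i,t})$ have the joint law of $Z_i'(I_d-P_{i,t})$, where the $Z_i'$ are fresh standard Gaussian matrices. This follows by induction on $t$. A non-null query to example $i$ amounts to revealing $z=Z_iu$ for an $\mathcal F_{t-1}$-measurable unit vector $u$ with $P_{i,t-1}u=0$. Given $\mathcal F_{t-1}$, this vector is $\mathcal N(0,I_s)$. It is conditionally independent of $Z_i(I_d-P_{i,t})$ and of the unqueried parts of the other examples.

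It follows that

$$M_t:=\mathbb E[H\mid\mathcal F_t]=\sum_i\big(P_{i,t}Z_i^{\mathsf T}Z_iP_{i,t}-sP_{i,t}\big).$$

At a non-null query, let $a=P_{i,t-1}Z_i^{\mathsf T}z$, which is orthogonal to $u$. Then

$$M_t-M_{t-1}=au^{\mathsf T}+ua^{\mathsf T}+(\|z\|^2-s)uu^{\mathsf T}.$$

The three terms are mutually orthogonal. Hence, for every $t$,

$$\mathbb E\big[\|M_t-M_{t-1}\|_F^2\mid\mathcal F_{t-1}\big]=\sum_i\delta_{i,t}\big(2\|Z_iP_{i,t-1}\|_F^2+2s\big). \tag{18}$$

Define $X_{i,t}=\|Z_iP_{i,t}\|_F^2-sk_{i,t}$. Its increment is $\|z\|^2-s$ when $\delta_{i,t}=1$, and zero otherwise. Thus it is a martingale with $\mathbb EX_{i,t_*}^2=2s\,\mathbb Ek_i$. Because $\delta_{i,t}$ is $\mathcal F_{t-1}$-measurable, $\mathbb E[\delta_{i,t}X_{i,t-1}]=\mathbb E[\delta_{i,t}X_{i,t_*}]$. The increments of $M_t$ are orthogonal in $L^2$ and $M_0=0$, so summing (18) gives

$$\mathbb E\|M_{t_*}\|_F^2=\sum_i\mathbb E\big[sk_i(k_i+1)+2k_iX_{i,t_*}\big].$$

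Since $\mathbb Ek_i^2\le K\,\mathbb Ek_i$, Cauchy–Schwarz gives $\mathbb E[k_iX_{i,t_*}]\le\sqrt{2sK}\,\mathbb Ek_i$. The sum is therefore at most $N\big(s(K+1)+2\sqrt{2sK}\big)\le sNK_+$. □

## D Averaging over steps

### D.1 Proof of Theorem 3.4 (averaged estimator error)

*Proof.* The $T$ estimates are independent with mean $\bar G$. By (15), each has second moment at most $\kappa\,\mathbb E\|G\|_F^2\le\kappa C^2\rho$. This proves (12).

For (13), condition on one mini-batch. We have $0\preceq B\preceq G\preceq CI_d$. Hence $0\preceq B_{\rm d}\preceq CI_d$ and $\|B_{\rm o}\|_2\le C$. It follows from (3) that $\|\hat G\|_2\le2\kappa C$, and so $\|\hat G-\bar G\|_2\le3\kappa C$.

From $B^2\preceq CB$, $B_{\rm d}^2\preceq CB_{\rm d}$, and $B_{\rm o}^2\preceq2B^2+2B_{\rm d}^2$, we obtain

$$\mathbb E_{\mathcal S}B_{\rm d}^2\preceq\frac mnC^2I_d,\qquad \mathbb E_{\mathcal S}B_{\rm o}^2\preceq\frac{4m}nC^2I_d .$$

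Let $\pi_2=1/\beta$ and $\pi_3\le\pi_2$ be the probabilities that $\mathcal J$ contains two and three prescribed distinct indices, respectively. Set $\pi_3=0$ if $k=2$. Since $B_{\rm o}$ has zero diagonal, an entrywise computation gives

$$\mathbb E_{\mathcal J}(PB_{\rm o}P)^2=\pi_3B_{\rm o}^2+(\pi_2-\pi_3)(B_{\rm o}^2)_{\rm d}.$$

Averaging over $\mathcal S$ bounds this by $\frac{4m}{n\beta}C^2I_d$. Also $\mathbb E_{\mathcal J}(PB_{\rm d}P)^2=\frac kdB_{\rm d}^2$. Using $(X+Y)^2\preceq2X^2+2Y^2$ for symmetric matrices,

$$\mathbb E\hat G^2\preceq\frac{2n}m\Big(4\beta+\frac dk\Big)C^2I_d\preceq10\kappa C^2I_d .$$

Removing the conditioning gives $\mathbb E(\hat G-\bar G)^2\preceq10\kappa C^2I_d$. Proposition A.3 with $R=3\kappa C$, $v=10T\kappa C^2$, and $x=T\epsilon C$ proves (13). □

### D.2 Proof of Theorem 3.5 (lower bound without unbiasedness)

We use the van Trees argument [20], with Lemma C.1 bounding the information in the answers. Priors on spectral-norm balls are used in a similar way for adaptive quantum measurements in [21, 22].

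*Proof.* Let $s=\min(r,\lceil d/n\rceil)$ and $\nu=ns$, so that $\rho\le\nu\le2d$. Work in the space of symmetric matrices with the Frobenius inner product, which has dimension $D=d(d+1)/2$. Let $\mathcal B=\{\Sigma:\|\Sigma-I_d\|_2\le1/2\}$.

For $\Sigma\in\mathcal B$, take $A_i=\sqrt\alpha\,Z_i\Sigma^{1/2}$ for $i=1,\dots,Tn$, padded with zero rows. Here the $Z_i\in\mathbb R^{s\times d}$ are independent standard Gaussian matrices and $\alpha=C/(30d)$.

Let $Z$ stack the $Z_i$ of one mini-batch. Integrating the tail in Proposition A.1 gives

$$(\mathbb E\|Z\|_2^4)^{1/4}\le\sqrt\nu+\sqrt d+8^{1/4}\le4.1\sqrt d.$$

Hence $\mathbb E\|G\|_2^2\le\frac94\alpha^2\,\mathbb E\|Z\|_2^4\le C^2$, as required. The target is $\bar G=\alpha\nu\Sigma$. Let $\hat\Sigma$ be the Frobenius projection of $\hat G/(\alpha\nu)$ onto the convex set $\mathcal B$. This does not increase the error, and it makes the estimate bounded.

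Let $p_\Sigma$ be the joint density of all nonzero rows of the $Tn$ examples. Its score is

$$\nabla_\Sigma\log p_\Sigma=\tfrac12\Sigma^{-1/2}H\Sigma^{-1/2},\qquad H=\sum_{i=1}^{Tn}(Z_i^{\mathsf T}Z_i-sI_d).$$

For fixed $\Sigma$, querying $A_i$ at $u$ amounts to querying $Z_i$ at $\sqrt\alpha\,\Sigma^{1/2}u$. Let $\mathcal F$ be generated by the seed and the answers. Since $\|\Sigma^{-1}\|_2\le2$, Lemma C.1 with $Tn$ examples gives

$$\mathbb E_\Sigma\big\|\mathbb E_\Sigma[\nabla_\Sigma\log p_\Sigma\mid\mathcal F]\big\|_F^2\le sTNK_+. \tag{19}$$

Now draw $\Sigma$ from the density $\lambda$ of Lemma D.1. For fixed examples and seed, $\hat\Sigma$ does not depend on $\Sigma$. The function $\Sigma\mapsto\lambda(\Sigma)p_\Sigma$ is Lipschitz with compact support. Integrating by parts in $\Sigma$, and then integrating over the examples and seed, gives

$$D=\mathbb E\big\langle\hat\Sigma-\Sigma,\ \nabla\log\lambda(\Sigma)+\nabla_\Sigma\log p_\Sigma\big\rangle .$$

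Because $\hat\Sigma$ is $\mathcal F$-measurable, the last score can be replaced by its conditional expectation given $\mathcal F$ and $\Sigma$. Cauchy–Schwarz, (19), and Lemma D.1 then yield

$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\ge\frac{D^2}{2(1024\,d^3+sTNK_+)}\ge c\min\Big\{d,\ \frac{d^4}{\nu TqK}\Big\},$$

where we used $sN=\nu q$ and $K_+\le6K$. Some $\Sigma\in\mathcal B$ has error at least this average. Multiplying by $(\alpha\nu)^2=C^2\nu^2/(900d^2)$ and using $\nu\ge\rho$ proves (14). □

**Lemma D.1.** *There is a Lipschitz probability density $\lambda$ on the symmetric matrices, supported on $\mathcal B$, with $\mathbb E_\lambda\|\nabla\log\lambda\|_F^2\le1024\,d^3$.*

*Proof.* Let $h=1/(16\sqrt d)$ and let $\Gamma\in\mathbb R^{d\times d}$ be standard Gaussian. The matrix $X=h(\Gamma+\Gamma^{\mathsf T})/2$ has density $\varphi(X)\propto\exp(-\|X\|_F^2/(2h^2))$. Define

$$\psi(X)=\min\{1,\max\{0,\,2-4\|X\|_2\}\},\qquad z_0=\int\varphi\psi^2,\qquad \lambda(I_d+X)=\frac{\varphi(X)\psi(X)^2}{z_0} .$$

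The function $\psi$ is $4$-Lipschitz in the Frobenius norm. It equals one for $\|X\|_2\le1/4$ and zero for $\|X\|_2\ge1/2$. Proposition A.1 gives $\mathbb E_\varphi\|X\|_2\le1/8$, so $z_0\ge1/2$ by Markov's inequality. Therefore

$$\mathbb E_\lambda\|\nabla\log\lambda\|_F^2=\frac1{z_0}\,\mathbb E_\varphi\Big\|2\nabla\psi-\frac{\psi X}{h^2}\Big\|_F^2\le4\Big(64+\frac D{h^2}\Big)=256+1024\,dD .$$

For $d\ge2$ we have $D\le3d^2/4$, and the claim follows. □

## E Limitations and future work

First, the improvement is measured at an equal number of function evaluations and uses the structure (1) of the FIM. It requires more distinct perturbations than ZO-F2. Remark 3.2 shows that this is unavoidable, but the effect on running time depends on the hardware.

Second, we treat directional derivatives as exact, and Subsection 3.3 holds $\theta$ and $W$ fixed. Finite-difference error, measurement noise, and drift during training are not analyzed.

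Third, the optimality statements concern the full matrix. Block-diagonal targets, which [1] uses for its larger models, need a separate minimax analysis. Corollary 3.1 also leaves open the range $d/6<q<d$ and the case $n>d$ with $q\le4$.

Finally, our results concern estimation of the preconditioner. We claim no new optimization rate, and the effect on test accuracy remains to be measured.
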